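\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Blind deconvolution at the Cram\'er--Rao bound]{Blind Deconvolution of Gaussian Graph Signals over Noiseless Shift-Invariant Channels: the Cram\'er--Rao Bound from a Nearly Minimal Number of Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the blind deconvolution of a Gaussian signal on a graph of order $N$ from $M$ snapshots taken through an unknown real, invertible, shift-invariant channel. The source covariance is known and nonsingular, and no noise is added after the channel. For every such covariance with a connected source graph, we determine how many snapshots are needed to recover the signal with small relative error in every direction. The answer is $d+1/J$, where $d$ is an explicit functional of the Fisher information and $J$ is the shared information of the frequency components. It is tight up to a power of $\log(2N\kappa M)$, where $1/\kappa$ is the smallest eigenvalue of the spectral correlation matrix. Below a constant fraction of $d+1/J$, every estimator fails. Above a polylogarithmic multiple of it, a randomized algorithm with running time polynomial in $N$, $M$ and $\kappa$ recovers all signs of the frequency response with high probability, and attains the Cram\'er--Rao matrix bound and the minimax risk within any fixed factor $1+\alpha$.
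\end{abstract}

\maketitle

\section{Introduction}

Data on a network are often observed only after the network has filtered them \cite{Ortega}. We study the recovery of graph signals ${\bf x}_m$, up to a common sign, from the snapshots
\begin{equation}\label{model}
{\bf y}_m={\bf H}{\bf x}_m,\qquad 1\le m\le M,
\end{equation}
where ${\bf H}$ is an unknown real, invertible, shift-invariant channel on a graph of order $N$. The signals are independent and centered Gaussian, with a known nonsingular covariance.

Zare, Shi and Sun \cite{ZSS} showed that the source covariance identifies ${\bf H}$ up to sign when the \emph{source graph}, which joins correlated frequencies, is connected. They estimate the magnitudes of the frequency response from pairs of frequencies and propagate the signs along a spanning tree. Their error bounds are governed by the weakest nonzero correlation. This leaves open how many snapshots a given source really requires, what accuracy is then possible, and whether an efficient algorithm can reach these limits.

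We answer these questions for the model \eqref{model}. Let $C$ be the correlation matrix of the source in the graph Fourier domain, let $\circ$ denote the entrywise product, and put
\begin{equation}\label{dJ}
\begin{gathered}
F=I+C^{-1}\circ C,\qquad d=\big\|C^{-1/2}(C\circ F^{-1})C^{-1/2}\big\|,\\
T(\cP)=\frac12\log\frac{\prod_{A\in\cP}\det C_A}{\det C},\qquad J=\min_{|\cP|\ge2}\frac{T(\cP)}{|\cP|-1}.
\end{gathered}
\end{equation}
Here $\cP$ runs over partitions of the frequencies and $C_A$ is a principal submatrix. The matrix $F$ is the Fisher information of the log-magnitudes of the channel, and $J$ is the \emph{shared information} of the frequency components \cite{CN,Chan}. Write $\kappa=\|C^{-1}\|$ and $\ell=\log(2N\kappa M)$. Our risk is the largest relative mean square error of a linear functional of the deconvolved signal, on a snapshot not used to estimate the channel; see \eqref{risk}. For every $C$ with a connected source graph, we prove the following.
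\begin{itemize}
\item If $M\le(d+1/J)/4$, every estimator has worst-case risk at least $1/4$; see Proposition~\ref{lower.prop}.
\item If $0<\alpha\le1$ and $M\ge c\,\alpha^{-4}\ell^9(d+1/J)$ for an absolute constant $c$, the minimax risk lies between $(1-\alpha)d/M$ and $(1+\alpha)d/M$. The upper bound is achieved in time polynomial in $N$, $M$ and $\kappa$, by an estimator whose whole error matrix is at most $1+\alpha$ times the Cram\'er--Rao bound; see Theorem~\ref{main.thm}.
\end{itemize}
No expansion, incoherence or genericity is assumed, and the conditioning of $C$ enters the gap between the two bounds only through $\log\kappa$. The number $d+1/J$ can be bounded as $N\to\infty$, even for badly conditioned sources. It can also be large solely because the magnitudes are unknown: for one source, the signs require polylogarithmically many snapshots if the magnitudes are known, and linearly many if they are not; see Section~\ref{examples.sec}.

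Our model is narrower than that of \cite{ZSS}, which allows non-Gaussian sources and output noise of unknown variance. Our results extend to Gaussian noise of known covariance that enters before the channel, and to white output noise of known variance when the magnitudes are known; see Section~\ref{deconv.sec}. We do not treat output noise together with unknown magnitudes.

Blind identification of graph filters has been studied for sparse inputs \cite{Segarra,Ye} and for known input covariances \cite{Shafipour}. In the Fourier domain, \eqref{model} is a gain calibration problem. For related array models, the efficiency results in \cite{CHS,WV,WY} keep $N$ fixed and let $M\to\infty$, and the estimator of \cite{WY} needs more than $N^2$ snapshots to form its weights. Li, Lee and Bresler \cite{LLB} obtain nearly optimal sample sizes for signals in a random subspace and nearly flat gains. Sign recovery from independent edge measurements is studied in \cite{ABBS,CSG}, whereas the empirical correlations here are dependent. Wang and Hu \cite{WH} recently showed that shared information governs a different problem, the matching of a fixed number of shuffled Gaussian databases.

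Our algorithm merges clusters of frequencies whose relative signs are known. A cluster may contain directions that cannot be calibrated from its own data. We mask these by a fixed-point iteration, similar in spirit to the one for Lewis weights \cite{CP}, and show that the masking loses little information. Calibration combines a Pitman-type scale estimator \cite{Pitman} with equations that are linear in the inverse gains, as in \cite{BN}. Merging uses a semidefinite program built from a matrix logarithm. We analyze it by Grothendieck's inequality, following Gu\'edon and Vershynin \cite{GV}, and by a comparison of Dirichlet forms familiar from Markov chains \cite{DSC}.

Section~\ref{prelim.sec} fixes notation and lists the tools. Section~\ref{main.sec} contains the lower bounds, the algorithm and its analysis. Section~\ref{examples.sec} gives two illustrations. Two auxiliary estimates are proved in the Appendix.

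\section{Preliminaries}\label{prelim.sec}

\begin{enumerate}[leftmargin=*]
\item \textit{Shift-invariant channel}: Fix a real symmetric graph shift ${\bf S}={\bf U}{\boldsymbol\Lambda}{\bf U}^\top$ with distinct eigenvalues, on a graph of order $N\ge2$. The graph Fourier transform (GFT) of ${\bf x}$ is ${\bf U}^\top{\bf x}$. A channel that commutes with ${\bf S}$ has the form ${\bf U}\diag(\gamma){\bf U}^\top$, where $\gamma=(\gamma_i)_{i\in V_N}$ is its frequency response and $V_N=\{1,\dots,N\}$.

\item \textit{Normalization}: We work with GFTs and absorb the known standard deviations of the source into $\gamma$. Then \eqref{model} becomes
\begin{equation}\label{fourier}
y_m=\gamma\circ x_m,\qquad x_m\sim\mathcal N(0,C),\qquad C_{ii}=1 .
\end{equation}
The source graph joins $i\ne j$ when $C_{ij}\ne0$. The quantities in \eqref{dJ} are unchanged by a diagonal rescaling of $C$.

\item \textit{Matrices}: We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{\rm F}$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $|\gamma|$ for the entrywise absolute value. If $X\succeq0$, then $Y\mapsto X\circ Y$ preserves the order $\preceq$. For symmetric matrices, $\tr(X(Y\circ Z))=\tr((X\circ Y)Z)$. Fiedler's inequality states that $C^{-1}\circ C\succeq I$ \cite{HJ}. Grothendieck's inequality gives
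\begin{equation}\label{groth}
|\langle Z,X\rangle|\le2\max_{f,f'\in\{\pm1\}^k}|f^\top Zf'|
\end{equation}
for every real $k\times k$ matrix $Z$ and every correlation matrix $X$ \cite{GV}.

\item \textit{Random matrices} \cite{Tropp}: A Gaussian or Rademacher matrix series $B$ of size at most $N\times N$ satisfies
\begin{equation}\label{series}
\Pr(\|B\|>u)\le2Ne^{-u^2/(2a)},\qquad a=\max(\|\E BB^\top\|,\|\E B^\top B\|).
\end{equation}
If $X_1,\dots,X_n$ are i.i.d., $0\preceq X_m\preceq aI_N$ and $\E X_m\preceq I$, then
\begin{equation}\label{bernstein}
\Pr\Big(\Big\|\frac1n\sum_mX_m-\E X_1\Big\|>u\Big)\le2Ne^{-nu^2/(3a)},\qquad 0<u\le1 .
\end{equation}

\item \textit{Decoupling}: Let $x,\tilde x$ be i.i.d.\ centered Gaussian vectors. Then $x'=(x+\tilde x)/\sqrt2$ and $x''=(x-\tilde x)/\sqrt2$ are independent of each other, each has the law of $x$, and
\begin{equation}\label{decouple}
xx^\top-\E xx^\top=\E\big[x'x''^\top+x''x'^\top\mid x\big].
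\end{equation}

\item \textit{A seminorm}: For a random vector $u$ and $p\ge0$, let
\[
\nu_p(u)=\sup_\Lambda\Big(\E\max_{w\in\Lambda}\langle w,u\rangle^2\Big)^{1/2},
\]
where $\Lambda$ runs over deterministic sets of at most $e^p$ points of the unit ball. Thus $\nu_0(u)^2=\|\E uu^\top\|$ and $\nu_p(u)^2\le\E\|u\|^2$. For centered Gaussian $u$ we have $\nu_p(u)^2\le c(p+1)\|\E uu^\top\|$. Conditional expectations and multiplication by indicators do not increase $\nu_p$. If a random matrix $\Pi$ is independent of $u$ and $\|\Pi\|\le a$, then $\nu_p(\Pi u)\le a\nu_p(u)$.

\item \textit{Conventions}: The letter $c$ denotes absolute constants that may change from line to line. An event is \emph{negligible} if its probability is at most $e^{-K\ell}$, where $K$ can be made any fixed number by enlarging the other constants. A union of polynomially many negligible events is negligible. A \emph{batch} is a set of at most $M$ snapshots. Running times are counted in real arithmetic, with eigendecompositions and Gaussian sampling available.
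\end{enumerate}

\section{Channel estimation and blind reconstruction}\label{main.sec}

\begin{assumption}\label{main.assump}
\begin{itemize}
\item[(i)] The snapshots satisfy \eqref{fourier} with independent $x_m$.
\item[(ii)] The matrix $C$ is known and positive definite, and the source graph is connected.
\item[(iii)] The unknown responses $\gamma_i$ are real and nonzero. The global sign is fixed by $\gamma_1>0$.
\end{itemize}
\end{assumption}

For a partition $\cP$, put $C_\cP=\bigoplus_{A\in\cP}C_A$. The number $T(\cP)$ is the Kullback--Leibler divergence $D(\mathcal N(0,C)\,\|\,\mathcal N(0,C_\cP))$, so connectedness is equivalent to $J>0$. The matrix defining $d$ has trace $\tr(I-F^{-1})\in[N/2,N]$, so $1/2\le d\le N$. The score of one snapshot with respect to $\log|\gamma|$ is $x\circ C^{-1}x-\one$, and Isserlis' formula gives
\begin{equation}\label{fisher}
{\rm cov}(x\circ C^{-1}x)=F .
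\end{equation}

An \emph{equalizer} is a possibly randomized function $g\in\mathbb R^N$ of $y_1,\dots,y_M$. It deconvolves a further snapshot $y=\gamma\circ x$ as $g\circ y$. With the relative error $\delta=g\circ\gamma-\one$, its risk is
\begin{equation}\label{risk}
\cR(g,\gamma)=\sup_{a\ne0}\frac{\E\langle a,g\circ y-x\rangle^2}{\E\langle a,x\rangle^2}
=\big\|C^{-1/2}(C\circ\E\delta\delta^\top)C^{-1/2}\big\| .
\end{equation}
This number is the same in the vertex and Fourier domains. Let $\cR_M^*=\inf_g\sup_\gamma\cR(g,\gamma)$. Two classical arguments bound it from below.

\begin{prop}\label{lower.prop}
Under Assumption~\ref{main.assump},
\[
\cR_M^*\ge\max\Big(1-2MJ,\ \frac{d}{(\sqrt M+\sqrt d)^2}\Big).
\]
In particular, $\cR_M^*\ge1/4$ whenever $M\le(d+1/J)/4$.
\end{prop}

\begin{proof}
Write $Y$ for the data. Let $\cP$ attain $J$ and have $k$ parts. Put $\gamma=1$ on the part containing $1$, and $\gamma=s_A$ on every other part $A$, with independent uniform signs $s_A$. The law $\mathcal N(0,C_\cP)$ is invariant under these signs. Hence the mutual informations satisfy $\sum_AI(s_A;Y)\le I(s;Y)\le MT(\cP)=MJ(k-1)$, and some $A$ has $I(s_A;Y)\le MJ$. Pinsker's inequality gives $\E(\E[s_A|Y])^2\le2MJ$. For $i\in A$ it follows that $\E\delta_i^2=\E(g_i-s_A)^2\ge1-2MJ$. Take the $i$-th coordinate vector as $a$ in \eqref{risk}.

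For the second bound we adapt the van Trees argument \cite{GL}. Suppose that $\sup_\gamma\cR(g,\gamma)=r^2<1$. Give $\theta=\log\gamma$ a smooth, compactly supported product prior with Fisher information $\epsilon I$. Let $\psi$ be the $\theta$-gradient of the joint log-density of $(\theta,Y)$. By \eqref{fisher}, $\E\psi\psi^\top=F_\epsilon:=MF+\epsilon I$. Integration by parts gives $\E\delta\psi^\top=-(I+\Delta)$, where $\Delta=\diag(\E\delta)$. Therefore $\E\delta\delta^\top\succeq(I+\Delta)F_\epsilon^{-1}(I+\Delta)$. We also have $\E\delta\delta^\top\succeq(\E\delta)(\E\delta)^\top$ and $C\circ\E\delta\delta^\top\preceq r^2C$. Thus
\[
(I+\Delta)(C\circ F_\epsilon^{-1})(I+\Delta)\preceq r^2C\qquad\text{and}\qquad\|C^{-1/2}\Delta C^{1/2}\|\le r .
\]
The second inequality gives $\|C^{-1/2}(I+\Delta)^{-1}C^{1/2}\|\le(1-r)^{-1}$. The first then yields $C\circ F_\epsilon^{-1}\preceq r^2(1-r)^{-2}C$. Letting $\epsilon\to0$, we obtain $\sqrt{d/M}\le r/(1-r)$, as claimed.

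Finally, $4M\le d+1/J$ implies that $M\le d$ or $MJ\le1/3$.
\end{proof}

The rest of this section shows that these are the only obstructions. We call the parts of a partition \emph{clusters}. A partition is \emph{aligned} if the sign of $\gamma$ is constant on each cluster.

\subsection{Regularized covariances of clusters}\label{reg.sec}

The analogue of $d$ for a submatrix $C_A$ is not controlled by our hypothesis on $M$, so we cannot simply whiten a cluster by $C_A$. Gain errors with covariance $\Omega$ act on the cluster as a noise with covariance $C_A\circ\Omega$. We add this noise to $C_A$ in a self-consistent way. Put $t=80d\ge40$ and iterate
\[
\Omega_0=0,\qquad\Omega_{j+1}=t^{-1}\big(I+(C_A+C_A\circ\Omega_j)^{-1}\circ C_A\big)^{-1}.
\]
The map is monotone, so the sequence increases. Since $C_A^{-1}\circ C_A\preceq\kappa I$, we have $(1+\kappa)^{-1}I\preceq t\Omega_j\preceq I$ for $j\ge1$. Comparing determinants shows that some $1\le j\le cN\kappa\ell$ satisfies $\Omega_{j+1}\preceq(1+1/\kappa)\Omega_j$. Let $\Omega_A$ be $\Omega_j$ for the first such $j$. For a partition $\cP$ with at least two clusters, define the block-diagonal matrices and the vector
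\[
\Omega=\bigoplus_{A\in\cP}\Omega_A,\quad\Sigma=C_\cP+C\circ\Omega,\quad Q=\Sigma^{-1}\circ C,\quad F_\cP=I+Q,\quad b=Q\one .
\]
By construction, $t\Omega\preceq F_\cP^{-1}\preceq(1+1/\kappa)t\Omega$. Hence
\begin{equation}\label{reg}
0\preceq t(\Sigma-C_\cP)\preceq C\circ F_\cP^{-1}\preceq2t\Sigma\qquad\text{and}\qquad\|b-\one\|_\infty\le1/20 .
\end{equation}
For the last bound, note that $1-b_i=(Q\Omega)_{ii}$ and that $t\|Q\Omega\|\le\|QF_\cP^{-1}\|+\|Q\|/\kappa\le2$. For $\cP=\{V_N\}$ we take $\Omega=0$ instead. Then $F_\cP=F$ and $b=\one$, and \eqref{reg} still holds.

The correlations that remain visible between clusters are described by
\[
G=\Sigma^{-1/2}C_\cP\Sigma^{-1/2},\qquad E=\Sigma^{-1/2}(C-C_\cP)\Sigma^{-1/2},\qquad\Psi=\sum_j\min(e_j^2,|e_j|),
\]
where $e_j$ are the eigenvalues of $E$. The matrix $G\preceq I$ is block diagonal, and the diagonal blocks of $E$ vanish. The vector $z=\Sigma^{-1/2}x$ has covariance $G+E$, whose trace is at most $N$. So $-1<e_j\le N$. Cutting the spectrum of $G+E\preceq I+E$ at $2$, we may write
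\begin{equation}\label{split}
z=z^\flat+z^\sharp,\qquad{\rm cov}(z^\flat)\preceq2I,\qquad\E\|z^\sharp\|^2\le\Psi,
\end{equation}
with independent centered Gaussian summands.

The next proposition shows that the regularization costs only a logarithmic factor of information. Note that $t$ depends on the global quantity $d$ alone.

\begin{prop}\label{info.prop}
Every partition satisfies $T(\cP)\le c\ell\Psi$.
\end{prop}

\begin{proof}
We use the following consequence of the spectral theorem twice. If $X,Y\succ0$ and $Y^{-1/2}XY^{-1/2}$ has at most $q$ eigenvalues below $1/a$, then
\begin{equation}\label{lowrank}
X^{-1}\preceq aY^{-1}+Z\quad\text{for some }Z\succeq0\text{ with }\tr(XZ)\le q .
\end{equation}

Let $\Pi$ be the spectral projection of $G$ onto $[0,1/2)$, and let $r$ be its rank. We first show that $r\le\Psi$. The matrix $E$ has at most $16\Psi$ eigenvalues below $-1/4$. So $G+E$ has at most $q=r+16\Psi$ eigenvalues below $1/4$. By \eqref{lowrank}, $C^{-1}\preceq4\Sigma^{-1}+Z_1$ with $\tr(CZ_1)\le q$. Consequently,
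\[
F\preceq4F_\cP+Z_1\circ C,\qquad\tr\big(F^{-1}(Z_1\circ C)\big)=\tr\big(Z_1(C\circ F^{-1})\big)\le dq .
\]
It follows that $F^{-1/2}F_\cP F^{-1/2}$ has at most $2dq$ eigenvalues below $1/8$. By \eqref{lowrank} again, $F_\cP^{-1}\preceq8F^{-1}+Z_2$ with $\tr(F_\cP Z_2)\le2dq$. Together with \eqref{reg}, this gives
\[
t(I-G)\preceq8d(G+E)+\Sigma^{-1/2}(C\circ Z_2)\Sigma^{-1/2}.
\]
The last matrix is positive semidefinite with trace $\tr(QZ_2)\le2dq$. Also $\tr(\Pi E)=0$, because $\Pi$ is block diagonal. Taking the trace against $\Pi$ yields $40dr\le4dr+2d(r+16\Psi)$. Hence $r\le\Psi$.

Now put $G'=G+\Pi$, so that $I/2\preceq G'\preceq3I/2$. Since $\|\Sigma\|\le2N$, we have $G+E\succeq e^{-\ell}I$. Therefore
\[
2T(\cP)=\log\frac{\det G}{\det(G+E)}\le\log\frac{\det G'}{\det(G'+E)}+r\log(1+e^\ell).
\]
Let $e'_j$ be the eigenvalues of $G'^{-1/2}EG'^{-1/2}$, ordered like the $e_j$. They sum to zero, and $1+e'_j\ge e^{-\ell}/2$. The minimax principle gives $|e'_j|\le2|e_j|$. The first term on the right is thus $\sum_j(e'_j-\log(1+e'_j))\le c\ell\Psi$.
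\end{proof}

\subsection{Magnitudes of the frequency responses}\label{mag.sec}

Let $\cP$ be aligned. We use batches of size $n$ and put $\eta=c_0\ell\sqrt{t/n}$, with $c_0$ from Lemma~\ref{emp.lem}. Throughout this subsection, $\eta$ is assumed to be below a sufficiently small absolute constant.

The sample standard deviations estimate $|\gamma|$ well entry by entry, but their errors can be strongly correlated. We therefore start from a different pilot estimate. For one batch, write $(x_{m,i})_{m\le n}=\rho_i\omega_i$ with $\rho_i>0$ and a unit vector $\omega_i\in\mathbb R^n$. The products $\langle\omega_i,\omega_j\rangle$ within a cluster are observable. Let $\mu_0^\omega$ be the probability measure on the box $\mathcal B=[(1-\eta)\sqrt n,(1+\eta)\sqrt n]^N$ with density proportional to
\begin{equation}\label{pitman}
\prod_ir_i^{n-1}\exp\Big(-\frac12\sum_{i,j}(C_\cP^{-1})_{ij}\langle\omega_i,\omega_j\rangle r_ir_j\Big).
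\end{equation}
This density is log-concave, so it can be sampled in polynomial time \cite{LV}. Averaging polynomially many samples gives a point $\bar\rho\in\mathcal B$ within distance $1$ of its centroid, except on a negligible event. The pilot and its relative error are
\[
\gamma_i^*=\|(y_{m,i})_{m\le n}\|/\bar\rho_i,\qquad\epsilon_i=\gamma_i^*/|\gamma_i|-1=\rho_i/\bar\rho_i-1 .
\]

\begin{lem}\label{pilot.lem}
There is an event $\cE$ with negligible complement on which $\|\epsilon\|_\infty\le3\eta$, and
\[
\nu_p(\epsilon1_\cE)^2\le c\big((p+1)/n+T(\cP)\big)\quad\text{for all }p\ge0 .
\]
\end{lem}

\begin{proof}
Let $\cE$ be the event that $\rho\in\mathcal B$ and the sampler succeeds. Its complement is negligible, since each $\rho_i^2$ is $\chi^2_n$ distributed. Replacing $\bar\rho$ by the exact centroid changes $\epsilon$ by at most $c/\sqrt n$ in norm, so we may assume that $\bar\rho$ is exact.

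If the source had covariance $C_\cP$, the law of $\rho$ given $\omega$ and $\rho\in\mathcal B$ would be $\mu_0^\omega$. Let $\mu^\omega$ be the true conditional law. By the chain rule for divergence,
\[
\E\big[1_{\rho\in\mathcal B}\,D(\mu^\omega\|\mu_0^\omega)\big]\le nT(\cP).
\]
On $\mathcal B$, the negative logarithm of \eqref{pitman} has Hessian at least $I/2$. The Brascamp--Lieb variance inequality \cite{BL}, applied to exponential tilts, gives $\int e^{\langle w,r-\bar\rho\rangle}d\mu_0^\omega\le e^{\|w\|^2}$. Hence $\int e^{\langle w,r-\bar\rho\rangle^2/8}d\mu_0^\omega\le\sqrt2$ for $\|w\|\le1$. Let $\Lambda$ be a set of at most $e^p$ such vectors, which may depend on $\omega$. The entropy inequality $\int\phi\,d\mu\le D(\mu\|\mu_0)+\log\int e^\phi d\mu_0$ gives
\[
\int\max_{w\in\Lambda}\langle w,r-\bar\rho\rangle^2d\mu^\omega\le8\big(p+1+D(\mu^\omega\|\mu_0^\omega)\big).
\]
It remains to average over $\omega$, and to use $\epsilon=\diag(\bar\rho)^{-1}(\rho-\bar\rho)$ and $\bar\rho_i\ge\sqrt n/2$.
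\end{proof}

We now refine the pilot. Each step uses three fresh batches. The first gives $\gamma^*$. The other two give sample covariances $S'$ and $S$, of the form $n^{-1}\sum_my_my_m^\top$. With $\gamma'_i=\sqrt{S'_{ii}}$, the step is
\begin{equation}\label{step}
g\leftarrow g-\big((\Sigma^{-1}+I)\circ S'\big)^{-1}\Big[(\Sigma^{-1}\circ S)g-b\circ\big(\gamma^*+\gamma'-\gamma^*\circ\gamma'\circ g\big)\Big].
\end{equation}
A \emph{calibration} consists of $\lceil3\ell\rceil$ steps starting from $g=0$. We measure its error by
\[
v=F_\cP^{1/2}(|\gamma|\circ g-\one).
\]

\begin{prop}\label{mag.prop}
Let $\cP$ be aligned. The error $v$ of a calibration is a function of the source samples and the sampler's randomness, and does not depend on $\gamma$. There is an event $\cE$, determined by the same variables and with negligible complement, on which $\|v\|\le2\sqrt N$, and
\[
\nu_p(v1_\cE)^2\le c\,(p+1+\ell^3t\Psi)/n\quad\text{for all }p\ge0 .
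\]
\end{prop}

\begin{proof}
Let $\widehat C,\widehat C'$ be the sample covariances of the source in the batches that give $S,S'$. Put $\widehat Q=\Sigma^{-1}\circ\widehat C$ and $\epsilon'_i=(\widehat C'_{ii})^{1/2}-1$. The signs of $\gamma$ cancel in \eqref{step}, because $\Sigma$ is block diagonal. Using $b=Q\one$ and the identity $(1+\epsilon_i)+(1+\epsilon_i')-(1+\epsilon_i)(1+\epsilon_i')=1-\epsilon_i\epsilon_i'$, we rewrite the step as
\begin{equation}\label{recursion}
v\leftarrow\Pi_1v-\Pi_2\xi-\Pi_3\epsilon,\qquad\xi=F_\cP^{-1/2}(\widehat Q-Q)\one,
\end{equation}
where
\begin{align*}
\Pi_2&=F_\cP^{1/2}\big((\Sigma^{-1}+I)\circ\widehat C'\big)^{-1}F_\cP^{1/2},\qquad\Pi_3=\Pi_2F_\cP^{-1/2}\diag(b\circ\epsilon'),\\
\Pi_1&=I-\Pi_2F_\cP^{-1/2}\big[\widehat Q+\diag\big(b\circ(\one+\epsilon)\circ(\one+\epsilon')\big)\big]F_\cP^{-1/2}.
\end{align*}
This proves the first assertion.

Let $\cE$ be the event that, in every step, $\|\epsilon'\|_\infty\le\eta$, the event of Lemma~\ref{pilot.lem} occurs, and \eqref{emp.eq} holds for both $\widehat C$ and $\widehat C'$. Since $F_\cP=I+Q\succeq I$, on this event
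\begin{equation}\label{Pi}
\|\Pi_1\|\le\|b-\one\|_\infty+c\eta\le1/2,\qquad\|\Pi_2\|\le1+c\eta,\qquad\|\Pi_3\|\le c\eta .
\end{equation}
Initially $\|v\|^2=\one^\top F_\cP\one\le3N$. On $\cE$ we have $\|\xi\|,\|\epsilon\|\le3\eta\sqrt N$, so $\|v\|\le2\sqrt N$ throughout.

In \eqref{recursion}, each matrix is independent of the vector that it multiplies. Let $a_j$ be the seminorm $\nu_p$ of the $j$-th iterate, restricted to the event that the conditions defining $\cE$ hold in the first $j$ steps. Lemmas~\ref{pilot.lem} and~\ref{emp.lem} give
\[
a_{j+1}\le a_j/2+c\sqrt{(p+1+t\Psi)/n}+c\eta\sqrt{T(\cP)} .
\]
By Proposition~\ref{info.prop}, $\eta^2T(\cP)\le c\ell^3t\Psi/n$. Since $2^{-3\ell}a_0\le n^{-1/2}$, the result follows.
\end{proof}

\subsection{Signs of the frequency responses}\label{sign.sec}

Let $\cP$ be aligned, with $k\ge2$ clusters and unknown cluster signs $s_A$. Choose batch sizes with
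\begin{equation}\label{sizes}
n_0\ge c_1\ell^5(d+1/J),\qquad n\ge c_1\ell^2n_0,
\end{equation}
where $c_1$ is a sufficiently large absolute constant. Put $W=\log(I+E/2)$.

A \emph{run} computes two independent calibrations $g,g'$ with batch size $n$. From $n_0$ further snapshots it forms the $k\times k$ matrix
\[
Z_{AA'}=\frac1{n_0}\sum_{m=1}^{n_0}\big(\Sigma^{-1/2}(g\circ y_m)\big)_A^\top\,W_{AA'}\,\big(\Sigma^{-1/2}(g'\circ y_m)\big)_{A'} .
\]
It returns a correlation matrix $X$ that maximizes $\langle Z,X\rangle$ to within $\Psi/\sqrt{c_1}$. Before solving this semidefinite program, we conjugate $Z$ by independent uniform signs, and afterwards we undo the conjugation. By Proposition~\ref{mag.prop}, the law of $(s_As_{A'}X_{AA'})_{A,A'}$ then does not depend on $\gamma$.

\begin{prop}\label{pair.prop}
Under \eqref{sizes}, there are clusters $A\ne A'$ with $\Pr(s_As_{A'}X_{AA'}\le0)\le1/10$.
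\end{prop}

\begin{proof}
We may assume that $\gamma=\one$. For $f\in\mathbb R^k$, let $D_f$ be the diagonal matrix equal to $f_A$ on the cluster $A$. Put
\[
\bar Z_{AA'}=\E z_A^\top W_{AA'}z_{A'},\qquad R=(2I+E)^{1/2},\qquad w_{AA'}=\|R_{AA'}\|_{\rm F}^2 .
\]

\emph{Step 1: the signal.} The entries of $\bar Z$ need not be nonnegative, so we compare them with $w$. Compute the commutators in an eigenbasis of $E$, and use $(\log a-\log a')(a-a')\ge4(\sqrt a-\sqrt{a'})^2$. This gives
\[
\sum_{A,A'}\bar Z_{AA'}(f_A-f_{A'})^2=\big\langle[D_f,W],[D_f,E]\big\rangle\ge4\big\|[D_f,R]\big\|_{\rm F}^2=4\sum_{A,A'}w_{AA'}(f_A-f_{A'})^2 .
\]
Summing over the coordinates of a Gram representation of $X$, we obtain
\begin{equation}\label{signal}
\langle\bar Z,\one\one^\top-X\rangle\ge4\sum_{A\ne A'}w_{AA'}(1-X_{AA'}).
\end{equation}
Let $R_0$ be the block-diagonal part of $R$. Then $0\preceq R_0\preceq\sqrt2I$, because $R_{AA}^2\preceq(R^2)_{AA}=2I$. Since $\tr R^2=2N$,
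\begin{equation}\label{weight}
\sum_{A\ne A'}w_{AA'}=\tr(2I-R_0^2)\ge\tr(2I-\sqrt2R)=\frac12\sum_j\big(\sqrt{2+e_j}-\sqrt2\big)^2\ge\frac\Psi{20}.
\end{equation}

\emph{Step 2: decomposition of the noise.} Put $p=n_0\Psi$. Proposition~\ref{info.prop} gives $\Psi\ge Jk/(c\ell)$, so
\begin{equation}\label{p}
p\ge c_1\ell^4k/c\ge3k .
\end{equation}
Let $z_m=\Sigma^{-1/2}x_m$ and $B_m=\Sigma^{-1/2}\diag(x_m)F_\cP^{-1/2}$. Stack them as ${\bf z}=n_0^{-1/2}(z_m)_m$ and ${\bf B}=n_0^{-1/2}(B_m)_m$. For $f,f'\in\{\pm1\}^k$, put ${\bf W}=I_{n_0}\otimes D_fWD_{f'}$. Unlabelled maxima below are over the $4^k$ pairs $(f,f')$. With $v,v'$ the errors of the two calibrations,
\[
f^\top Zf'=({\bf z}+{\bf B}v)^\top{\bf W}({\bf z}+{\bf B}v'),\qquad f^\top\bar Zf'=\E\,{\bf z}^\top{\bf W}{\bf z}.
\]
From $-1<e_j\le N$ we get $\|W\|\le\ell$ and $\|W\|_{\rm F}^2\le\Psi$. By \eqref{split}, Gaussian concentration and \eqref{p},
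\begin{equation}\label{Wz}
\E\max\|{\bf W}{\bf z}^\sharp\|^2\le\ell^2\Psi,\qquad\E\max\|{\bf W}{\bf z}^\flat\|^2\le c(\Psi+\ell^2k/n_0)\le c\ell^2\Psi .
\end{equation}

\emph{Step 3: calibration noise.} Let $\cE$ be the event that $\|{\bf B}\|^2\le2$ and that the events of Proposition~\ref{mag.prop} occur for both calibrations. Its complement is negligible by Lemma~\ref{emp.lem}. Restricted to their own events, $v$ and $v'$ have seminorm $\nu_p$ at most $\beta\sqrt\Psi$, where $\beta=c\sqrt{n_0/n}\le c/(\ell\sqrt{c_1})$. They are independent of each other and of $({\bf z},{\bf B})$. Conditioning on $({\bf z},{\bf B})$ and using \eqref{Wz}, we get
\[
\E1_\cE\max|v^\top{\bf B}^\top{\bf W}{\bf z}|\le c\ell\beta\Psi,
\]
and the same bound holds for ${\bf z}^\top{\bf W}{\bf B}v'$. When $\|{\bf B}\|^2\le2$, the $4^k\le e^{p/2}$ matrices ${\bf B}^\top{\bf W}{\bf B}/(2\ell)$ have norm at most $1$ and squared Frobenius norm at most $p$. Lemma~\ref{bilinear.lem} therefore gives
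\[
\E1_\cE\max|v^\top{\bf B}^\top{\bf W}{\bf B}v'|\le c\ell\beta^2\Psi .
\]

\emph{Step 4: sampling noise.} By \eqref{decouple},
\[
\E\max|{\bf z}^\top{\bf W}{\bf z}-\E\,{\bf z}^\top{\bf W}{\bf z}|\le2\,\E\max|{\bf z}'^\top{\bf W}{\bf z}''|
\]
for independent copies ${\bf z}',{\bf z}''$. Split both as in \eqref{split}. A term with a $\flat$ factor is Gaussian given its other factor. By \eqref{Wz} and \eqref{p}, it contributes at most $c\sqrt{k/n_0}\,\ell\sqrt\Psi\le c\Psi/\sqrt{c_1}$.

For the term with two $\sharp$ factors, put $\theta_A=\E\|z_A^\sharp\|^2$ and $\Theta=\diag(\theta_A)$, omitting clusters with $\theta_A=0$. Let $U'_m$ have one column for each cluster $A$, equal to $(z'_m)^\sharp_A/\sqrt{\theta_A}$ on $A$ and to zero elsewhere. Define $U''_m$ likewise. The term equals
\[
f^\top\Theta^{1/2}\Big(\frac1{n_0}\sum_mU_m'^\top WU''_m\Big)\Theta^{1/2}f' .
\]
The columns of $U'_m$ are orthogonal Gaussian vectors of unit mean square norm, so $\E\|U'_m\|^2\le c\ell$. The summands are thus independent, symmetrically distributed, and of mean square norm at most $c\ell^4$. Inserting random signs and applying \eqref{series}, we see that their average has expected norm at most $c\ell^{5/2}/\sqrt{n_0}$. Since $\tr\Theta\le\Psi$, this term also contributes at most $c\Psi/\sqrt{c_1}$.

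\emph{Step 5: conclusion.} Steps 3 and 4 show that $\E1_\cE\max|f^\top(Z-\bar Z)f'|\le c\Psi/\sqrt{c_1}$. By the choice of $X$,
\[
\langle\bar Z,\one\one^\top-X\rangle\le\langle Z-\bar Z,X-\one\one^\top\rangle+\Psi/\sqrt{c_1}.
\]
Combining this with \eqref{groth}, \eqref{signal} and \eqref{weight} gives
\[
\sum_{A\ne A'}w_{AA'}\Pr(\cE,\ X_{AA'}\le0)\le\frac c{\sqrt{c_1}}\sum_{A\ne A'}w_{AA'} .
\]
The claim follows when $c_1$ is large.
\end{proof}

The observer can find a good pair by simulation, since the error probabilities do not depend on $\gamma$. This leads to the following \emph{merging step}, in which $L=\lceil c_2\ell\rceil$ for a large absolute constant $c_2$.
\begin{enumerate}[label=(\alph*)]
\item Perform $L$ runs on synthetic data with $\gamma=\one$. Select the pair $A\ne A'$ for which $X_{AA'}\le0$ occurs least often.
\item Perform $L$ runs on disjoint parts of the real data. If $X_{AA'}<0$ in a majority of them, negate the coordinates in $A'$ of all snapshots.
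\item Replace $A$ and $A'$ by $A\cup A'$.
\end{enumerate}

\begin{prop}\label{sign.prop}
Assume \eqref{sizes}. Starting from the singletons, perform $N-1$ merging steps, all on the same $c\ell^2n$ snapshots. Except on a negligible event, all frequency responses have the same sign after the negations.
\end{prop}

\begin{proof}
The sequence of selected pairs depends only on the simulations. By Proposition~\ref{pair.prop} and Hoeffding's inequality, every selected pair has error probability at most $1/4$, except on a negligible event. Fix such a sequence. If all earlier votes are correct, the current partition is aligned, and the negations made so far are determined by $\gamma$ and the sequence. A vote on data with these deterministic negations fails with negligible probability, again by Hoeffding's inequality. A union bound over the first failing step completes the proof.
\end{proof}

\subsection{Blind deconvolution at the Cram\'er--Rao bound}\label{deconv.sec}

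Once the signs are known, one calibration of the whole spectrum and one large final step give an efficient estimate. Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[t]
\caption{Blind deconvolution by calibrating and merging clusters}\label{alg}
\begin{algorithmic}
\STATE INPUT: the matrix $C$, the snapshots $y_1,\dots,y_M$, and $\alpha\in(0,1]$.
\STATE ALGORITHM:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Put $n=\lfloor\alpha M/(c_3\ell^2)\rfloor$ and $n_0=\lfloor n/(c_1\ell^2)\rfloor$, where $c_3$ is a large absolute constant.
\item Perform $N-1$ merging steps. Let $\tilde s\in\{\pm1\}^N$ record the negations, normalized so that $\tilde s_1=1$.
\item On fresh snapshots, perform a calibration for $\cP=\{V_N\}$.
\item Perform one more step \eqref{step}, in which $S$ is formed from all remaining snapshots. If then $\|g\circ\gamma'\|>6\sqrt N$, set $g=0$.
\end{enumerate}
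\STATE OUTPUT: the signs $\tilde s$ and the equalizer $\tilde g=\tilde s\circ g$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{main.thm}
There is an absolute constant $c$ with the following property. Suppose that Assumption~\ref{main.assump} holds, that $0<\alpha\le1$, and that
\begin{equation}\label{main.cond}
M\ge c\,\alpha^{-4}\ell^9\,(d+1/J).
\end{equation}
Then Algorithm~\ref{alg} runs in time polynomial in $N$, $M$ and $\kappa$. For every $\gamma$, it returns $\tilde s={\rm sgn}(\gamma)$ with probability at least $1-e^{-\ell}$, and its relative error $\delta=\tilde g\circ\gamma-\one$ satisfies
\begin{equation}\label{crb}
\E\delta\delta^\top\preceq\frac{1+\alpha}M\,F^{-1}.
\end{equation}
Consequently,
\begin{equation}\label{minimax}
(1-\alpha)\frac dM\le\cR_M^*\le\sup_\gamma\cR(\tilde g,\gamma)\le(1+\alpha)\frac dM .
\end{equation}
\end{thm}

\begin{proof}
The algorithm consists of polynomially many matrix operations, log-concave sampling problems and semidefinite programs. Choose $c_3$ so that the last batch has size $n_*\ge(1-\alpha/10)M$. Condition \eqref{main.cond} implies \eqref{sizes}, so Proposition~\ref{sign.prop} gives the assertion on the signs.

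Let $v$ be the final error of (iii) and (iv) when they are applied to correctly negated data. Let $\cE$ be the event that the signs are correct and that the conditions leading to \eqref{Pi} hold in all these steps. On $\cE$ we have $\|v\|\le2\sqrt N$. So $g$ is not set to zero, and $F^{1/2}\delta=v$.

For $\cP=\{V_N\}$ we have $T(\cP)=\Psi=0$ and $b=\one$, so that $\|\Pi_1\|\le c\eta$. In the last step, \eqref{fisher} gives $\E\xi\xi^\top=I/n_*$. Apply $\nu_0$ to \eqref{recursion}, and use \eqref{Pi}, Lemma~\ref{pilot.lem} and Proposition~\ref{mag.prop}. We obtain
\[
\nu_0(v1_\cE)\le\frac1{\sqrt{n_*}}+\frac{c\eta}{\sqrt n}\le\frac1{\sqrt{n_*}}+\frac{c\ell^3\sqrt d}{\alpha M}\le\frac{1+\alpha/5}{\sqrt M},
\]
where the last inequality follows from \eqref{main.cond}.

The safeguard in (iv) ensures that $\|\tilde g\circ\gamma\|\le6\sqrt N\max_i(\widehat C'_{ii})^{-1/2}$ always holds. Each $n\widehat C'_{ii}$ is $\chi_n^2$ distributed, so $\E\|\delta\|^4\le cN^3$. Moreover $\|F\|\le1+\kappa$, $\alpha\ge1/M$, and $\cE^c$ is negligible. The Cauchy--Schwarz inequality thus gives $\E1_{\cE^c}\|F^{1/2}\delta\|^2\le\alpha/(2M)$. Adding the two contributions proves \eqref{crb}.

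The upper bound in \eqref{minimax} follows from \eqref{risk} and \eqref{crb}. The lower bound follows from Proposition~\ref{lower.prop}, since $2\sqrt{d/M}\le\alpha$.
\end{proof}

\begin{rem}{\rm
To deconvolve the observed snapshots themselves, split them into two halves and equalize each with the estimate from the other. Theorem~\ref{main.thm} then applies with $M/2$ in place of $M$.

Suppose that independent Gaussian noise of known covariance enters before the channel, ${\bf y}={\bf H}({\bf x}+{\bf n})$. The theorem then applies to the source ${\bf x}+{\bf n}$, provided that this source satisfies Assumption~\ref{main.assump}. By \eqref{risk}, the output of every fixed linear filter applied to ${\bf H}^{-1}{\bf y}$ is reproduced with relative mean square error at most $(1+\alpha)d/M$. This includes the full Wiener filter, which uses the correlations between frequencies.}
\end{rem}

When the magnitudes are known, as for a channel with $|\gamma|=\one$, output noise of any known level is allowed and $d$ plays no role.

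\begin{cor}\label{known.cor}
Modify Assumption~\ref{main.assump} by adding independent white Gaussian noise of known variance $\sigma^2\ge0$ to the snapshots, and suppose that $|\gamma|$ is known. Compute $J$ and $\kappa$ from the correlation matrix of $\diag(|\gamma|)C\diag(|\gamma|)+\sigma^2I$. If $M\ge c\ell^6(1+1/J)$, all signs can be recovered in polynomial time with probability at least $1-e^{-\ell}$. If $M\le1/(4J)$, every estimator fails with probability at least $1/8$ for some choice of signs.
\end{cor}

\begin{proof}
The law of the noise is invariant under sign changes. After rescaling, we are therefore in the model \eqref{fourier} with $\gamma\in\{\pm1\}^N$ and the new correlation matrix. Take $\Omega=0$ and $g=g'=\one$. Then $G=I$, so $r=0$, and the last paragraph of the proof of Proposition~\ref{info.prop} gives $T(\cP)\le c\ell\Psi$. In the proof of Proposition~\ref{pair.prop}, Step 3 disappears, and the other steps need only $n_0\ge c_1\ell^5(1+1/J)$. The merging steps use $Ln_0$ snapshots. The lower bound is the first part of the proof of Proposition~\ref{lower.prop}, where now $\delta_i^2\in\{0,4\}$.
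\end{proof}

\section{Two illustrations}\label{examples.sec}

\subsection{Sources that are active on part of the graph}

Let the source be independent across vertices, with variance $1$ on a vertex set $V_0$ and variance $\tau\in(0,1/2]$ elsewhere. Its GFT has covariance $C'=P+\tau(I-P)$, where $P={\bf U}^\top\diag(1_{V_0}){\bf U}$ is a projection. The matrix $\mathcal L=P\circ(I-P)$ is the Laplacian of the source graph with conductances $P_{ij}^2$. Assume that this graph is connected, and let $r_*$ be its largest effective resistance. We claim that, uniformly in $\tau$,
\begin{equation}\label{resistance}
d+1/J\le1+20r_* .
\end{equation}

Indeed, $F=2I+\tau^{-1}(1-\tau)^2\mathcal L$, so $F^{-1}\preceq\one\one^\top/(2N)+4\tau\mathcal L^+$, where $\mathcal L^+$ is the pseudoinverse. Its diagonal entries are at most $r_*$, so $C'\circ\mathcal L^+\preceq r_*I\preceq r_*C'/\tau$. Hence $d\le1+4r_*$. Next, $-\log\det$ is $1$-strongly convex on $\{0\prec X\preceq I\}$, and every cut has conductance at least $1/r_*$. Therefore $T(\cP)\ge\|C'-C'_\cP\|_{\rm F}^2/4\ge|\cP|/(16r_*)$, which proves \eqref{resistance}.

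Suppose, for instance, that every row of $P$ has at least $3N/4$ off-diagonal entries with $P_{ij}^2\ge a/N$, for a fixed $a>0$. Any two frequencies are then joined by at least $N/2$ paths of two such edges, so $r_*\le4/a$. Since $\kappa\le1/\tau$, Theorem~\ref{main.thm} applies with $O(\log^9(N/\tau))$ snapshots for fixed $\alpha$. In comparison, if the correlations are of order $N^{-1/2}$, a single empirical correlation needs order $N$ snapshots to have a reliable sign.

\subsection{The price of unknown magnitudes}

Let $N=q+2$ with $q$ large. Let the first $q$ frequency components $x(1),\dots,x(q)$ have covariance $(2^{-|i-j|})_{i,j}$, whose spectrum lies in $[1/3,3]$. Let $x(q+1)$ and $\zeta$ be further independent standard normal variables, and put
\[
x(q+2)=q^{-1/2}\sum_{i\le q}x(i)+q^{-2}\big(x(q+1)+\zeta\big).
\]
Here $\kappa$ is polynomial in $N$.

\begin{prop}
For this source, $O(\log^6N)$ snapshots suffice to recover all signs with probability $1-o(1)$ if the magnitudes are known. If they are unknown and $M\le q/2$, every estimator of ${\rm sgn}(\gamma_{q+1})$ has worst-case error probability at least $1/2-o(1)$.
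\end{prop}

\begin{proof}
For the first claim, by Corollary~\ref{known.cor} it suffices to show that $J\ge1/c$. Let $k'\ge|\cP|-2$ be the number of clusters that meet $\{1,\dots,q\}$, and order these clusters by their least elements. Each one after the first has a least element $i$ with $i-1$ in an earlier cluster. The chain rule gives $T(\cP)\ge\frac{k'-1}2\log\frac43$, which suffices when $k'\ge2$. If $k'=1$, then $|\cP|\le3$. In that case either $q+2$ is separated from $\{1,\dots,q\}$, or $q+1$ is separated from all other frequencies. Both alternatives give $T(\cP)\ge\frac12\log2$.

For the second claim, let $\gamma_{q+1}=s\in\{\pm1\}$ and $\gamma_{q+2}=1$. Let $u_i=1/\gamma_i$, $i\le q$, be i.i.d.\ with a fixed smooth density supported in $[1,2]$ and of finite Fisher information. Write $Y\in\mathbb R^{q\times M}$ for the first $q$ rows of the data, and $Y',Y''\in\mathbb R^M$ for the last two. Then
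\[
Y''=q^{-1/2}Y^\top u+q^{-2}(sY'+\boldsymbol\zeta),
\]
and the law of $(u,Y,Y',\boldsymbol\zeta)$ does not depend on $s$. Since $M\le q/2$, with probability $1-o(1)$ the least singular value of $Y$ is at least $\sqrt q/c$ and $\|Y'\|\le\sqrt q$. There is then a vector $w=w(Y,Y')$ with $q^{-1/2}Y^\top w=2q^{-2}Y'$ and $\|w\|\le cq^{-3/2}$. Changing $s$ has the same effect on $Y''$ as translating $u$ by $\pm w$.

Let $\pi_Y$ be the conditional density of $u$ given $Y$. Translation by $w$ moves it by at most $\|w\|\int\|\nabla\pi_Y\|$ in total variation. The mean of $\int\|\nabla\pi_Y\|$ is at most the square root of the trace of the joint Fisher information, hence at most $c\sqrt{q(M+1)}\le cq$. The laws of the data under $s=1$ and $s=-1$ are therefore at total variation distance $o(1)$.
\end{proof}

\appendix
\section{Empirical covariances and bilinear forms}

We use the notation of Section~\ref{reg.sec}. For a batch of size $n$, put
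\[
\widehat Q=\Sigma^{-1}\circ\frac1n\sum_mx_mx_m^\top,\qquad B_m=\Sigma^{-1/2}\diag(x_m)F_\cP^{-1/2},
\]
so that $F_\cP^{-1/2}\widehat QF_\cP^{-1/2}=n^{-1}\sum_mB_m^\top B_m$.

\begin{lem}\label{emp.lem}
Let $c_0$ be a large absolute constant and suppose that $\eta=c_0\ell\sqrt{t/n}\le1$. Except on a negligible event,
\begin{equation}\label{emp.eq}
\big\|F_\cP^{-1/2}(\widehat Q-Q)F_\cP^{-1/2}\big\|\le\eta,
\end{equation}
and hence $\|n^{-1}\sum_mB_m^\top B_m\|\le2$. Moreover, the vector $\xi=F_\cP^{-1/2}(\widehat Q-Q)\one$ satisfies $\nu_p(\xi)^2\le c(p+1+t\Psi)/n$ for all $p\ge0$.
\end{lem}

\begin{proof}
By \eqref{reg},
\[
\E B_m^\top B_m=F_\cP^{-1/2}QF_\cP^{-1/2}\preceq I,\qquad\E B_mB_m^\top=\Sigma^{-1/2}(C\circ F_\cP^{-1})\Sigma^{-1/2}\preceq2tI .
\]
By \eqref{series}, $\|B_m\|^2\le ct\ell$ except on a negligible event. Since $\E\|B_m\|_{\rm F}^4\le3N^2$, setting $B_m$ to zero on that event changes $\E B_m^\top B_m$ by at most $\eta/2$. Now \eqref{bernstein} gives \eqref{emp.eq}. The same moment bound shows that $\E\|n^{-1}\sum_mB_m^\top B_m\|\le3$.

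The vector $\xi$ is the centered version of $n^{-1}\sum_mB_m^\top z_m$. By \eqref{decouple}, $\nu_p(\xi)\le2\nu_p(n^{-1}\sum_mB_m^\top z'_m)$, where the $z'_m$ are independent of the $B_m$. Split $z'_m$ as in \eqref{split}. Given the $B_m$, the $\flat$ part is Gaussian with covariance at most $2n^{-2}\sum_mB_m^\top B_m$, so its squared seminorm is at most $c(p+1)/n$. The $\sharp$ part has mean square norm $n^{-1}\tr({\rm cov}(z^\sharp)\,\E B_1B_1^\top)\le2t\Psi/n$.
\end{proof}

\begin{lem}\label{bilinear.lem}
Let $u,u'$ be independent random vectors and $p\ge2$. For a family of at most $e^{p/2}$ deterministic matrices $K_j$ with $\|K_j\|\le1$ and $\|K_j\|_{\rm F}^2\le p$,
\[
\E\max_j|u^\top K_ju'|\le c\,\nu_p(u)\nu_p(u').
\]
\end{lem}

\begin{proof}
Conditioning on $u'$ bounds the left side by $\nu_p(u)\,\E\max_j\|K_ju'\|$. Take $\lfloor e^{p/2}\rfloor$ independent standard Gaussian vectors $\zeta_i$, independent of $u'$. Every fixed vector $a$ satisfies $\sqrt p\,\|a\|\le c\,\E\max_i|\langle\zeta_i,a\rangle|$. Hence
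\[
\sqrt p\;\E\max_j\|K_ju'\|\le c\,\E\max_{i,j}|\langle K_j^\top\zeta_i,u'\rangle|\le c\,\nu_p(u')\,\E\max_{i,j}\|K_j^\top\zeta_i\| .
\]
Each $\|K_j^\top\zeta_i\|$ is a $1$-Lipschitz function of $\zeta_i$ with mean at most $\sqrt p$, and there are at most $e^p$ of them. By Gaussian concentration, the last expectation is at most $c\sqrt p$.
\end{proof}

\end{document}
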